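\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newcommand{\vect}[1]{\bm{#1}}

\title{Understanding State Exchange in DeltaFormer\\ from the Perspective of an Exact Feature Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The State Exchange theorem of Zhong, Xu, Ao and Shi says that DeltaFormer follows any number of swaps among $n$ values without error, using keys of dimension $\mathcal{O}(\log n)$. Its proof combines a ten-case lemma with an induction over time. We give a shorter proof, under the same hypotheses, that needs neither. It has two steps:

\textbf{Memory Capacity}: One inequality shows that, on the keys that actually occur, the nonlinear kernel is exactly an inner product in $\mathbb{R}^n$.

\textbf{Memory Update}: The memory is therefore a matrix with one value in each column, and each update multiplies it by a transposition matrix.
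\end{abstract}

\section{Introduction}
State tracking asks a sequence model to report the current state of a system after seeing only the changes made to it. A basic instance has $n$ slots, two of which trade contents at every step. Linear recurrences built on the delta rule~\cite{schlag,yang} can solve this task by giving each slot its own orthogonal direction~\cite{grazzi,peng}.

Zhong et al.~\cite{zhong} introduced DeltaFormer, which applies a nonlinear kernel inside the delta rule (see also~\cite{xu}). Their State Exchange theorem shows that nearly orthogonal directions are then enough, so the key dimension drops from $n$ to $\mathcal{O}(\log n)$. They first prove an additivity lemma for the kernel by going through ten patterns in which indices can coincide. They then induct on time, computing three kinds of read-out in the base case and again in the inductive step. We reorganize the problem around two questions.

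\textbf{Memory Capacity.} When $n$ exceeds the key dimension, the keys are linearly dependent, and yet recall is exact.
\begin{itemize}
\item \textit{In what space are the $n$ values kept apart?}
\end{itemize}
We identify this space by writing down a feature map with integer coordinates. A single estimate verifies it for all pairs of keys.

\textbf{Memory Update.} Each new cache entry depends on all earlier entries.
\begin{itemize}
\item \textit{Can one step be understood without assuming that the earlier steps were correct?}
\end{itemize}
In feature space it can. A swap step exchanges two columns of the memory, whatever those columns contain.

The tools we use are familiar. Grazzi et al.~\cite{grazzi} and Peng et al.~\cite[Appendix~D, Lemma~1]{peng} realize a swap as a Householder reflection, and our second step is their argument. The passage between the attention form and the matrix form of the delta rule appears in~\cite{yang}, and in~\cite{zhong} for kernels that are assumed to have a feature map. Our inequality is the usual coherence bound of sparse approximation~\cite{donoho}, and removing interference with a nonlinearity is a theme of work on superposition~\cite{elhage,hanni}. Our contribution is to observe that the hypotheses of the theorem supply an exact feature map, so the linear argument applies as it stands. We know of no earlier simplification of the proof in~\cite{zhong}.

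Section~\ref{sec:memory} explains the idea. Appendix~\ref{sec:tracking} states the theorem, and Appendix~\ref{sec:proof} contains the entire proof, which relies on no cited result.

\section{DeltaFormer as a Linear Associative Memory}
\label{sec:memory}
\emph{What does the model compute?} Given keys $\vect{k}_t\in\mathbb{R}^d$, values $\vect{v}_t\in\mathbb{R}^{d_v}$ and a function $f:\mathbb{R}\to\mathbb{R}$, it caches a corrected value $\vect{u}_t$ and answers a query $\vect{q}$ with $\vect{o}_t(\vect{q})$:
\begin{align}
\vect{u}_t=\vect{v}_t-\sum_{i=1}^{t-1}f(\vect{k}_i^\top\vect{k}_t)\,\vect{u}_i,
\qquad
\vect{o}_t(\vect{q})=\sum_{i=1}^{t}f(\vect{k}_i^\top\vect{q})\,\vect{u}_i.
\label{eqn:model}
\end{align}
In the swap task, the first $n$ steps load the slots under nearly orthogonal keys $\vect{k}_1,\dots,\vect{k}_n$. A later step requests a swap of slots $t_1>t_2$ by presenting the key $\vect{k}_{t_1}-\vect{k}_{t_2}$ and the value $\vect{0}$. The main example of $f$ is rounding to the nearest integer.

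\subsection{Memory Capacity}
\emph{Does rounding have a feature map?} On all of $\mathbb{R}^d$ it does not. For unit vectors at angles $0^\circ$, $45^\circ$ and $90^\circ$ in a plane, the rounded Gram matrix has determinant $-1$, so it is not the Gram matrix of any vectors.

However, we need features only for the keys in the task. Let $\vect{e}_1,\dots,\vect{e}_n$ be the standard basis of $\mathbb{R}^n$, and give step $t$ the \emph{code} $\vect{c}_t=\vect{e}_t$ if $t\le n$ and $\vect{c}_t=\vect{e}_{t_1}-\vect{e}_{t_2}$ if $t>n$. Inner products of codes are integers, inner products of keys are close to these integers, and $f$ removes the difference:
\[
\boxed{f(\vect{k}_s^\top\vect{k}_t)=\vect{c}_s^\top\vect{c}_t.}
\]

\subsection{Memory Update}
\emph{What does a swap do in feature space?} With this identity, Eq.~\ref{eqn:model} becomes the linear delta rule, that is, DeltaNet, on the codes. Its memory $\vect{S}_t=\sum_{i\le t}\vect{u}_i\vect{c}_i^\top$ obeys
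\begin{align}
\boxed{\vect{S}_t=\vect{S}_{t-1}(\vect{I}-\vect{c}_t\vect{c}_t^\top)+\vect{v}_t\vect{c}_t^\top,}
\label{eqn:deltanet}
\end{align}
and the query $\vect{k}_j$ returns column $j$. At a swap step the last term is zero and $\vect{I}-\vect{c}_t\vect{c}_t^\top$ is a transposition matrix. The codes and $\vect{S}_t$ belong only to the analysis: the model still works with keys of dimension $d$.

\subsubsection{Vignette: Beyond Swaps}
The estimate behind the feature map uses only that codes are integer vectors of small $\ell_1$ norm. With rounding as the kernel, DeltaFormer can thus reproduce Eq.~\ref{eqn:deltanet} for any such codes and any values (Appendix~\ref{sec:compression}). For example, presenting $\vect{k}_j$ again with a new value overwrites slot $j$, and such writes can be mixed freely with swaps.

\section{Conclusion}
Under the hypotheses of the State Exchange theorem, DeltaFormer computes exactly what an $n$-dimensional DeltaNet with orthonormal slot keys computes. The theorem then reduces to the fact that a reflection swaps two coordinates. This leaves a question about trained models.

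\textbf{Learned Codes}: When gradient descent solves the swap task, as in the experiments of~\cite{zhong}, does it find the same codes? Comparing the learned kernel matrix with $(\vect{c}_s^\top\vect{c}_t)_{s,t}$ would be a direct test.

\appendix
\section{State Tracking of DeltaFormer}
\label{sec:tracking}
We state and prove Theorem~1 of~\cite{zhong}. Afterwards we check that its assumptions can be met and recover its consequences for space and expressivity. The proof does not depend on these later parts.

\begin{tcolorbox}[colback=gray!10,colframe=gray!70]
\begin{theorem}[State Exchange~\cite{zhong}]
\label{th:exchange}
Let $0\le\epsilon<\frac18$.

\medskip
\textbf{Assumption 1:} The keys $\vect{k}_1,\dots,\vect{k}_n\in\mathbb{R}^d$ are unit vectors with $|\vect{k}_i^\top\vect{k}_j|\le\epsilon$ for $i\ne j$.

\medskip
\textbf{Assumption 2:} $f(x)=m$ whenever $m\in\{-1,0,1,2\}$ and $|x-m|\le4\epsilon$.

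\medskip
Let $\vect{v}_1,\dots,\vect{v}_n$ be arbitrary. For each $t>n$, choose any $1\le t_2<t_1\le n$ and set
\[
\vect{k}_t=\vect{k}_{t_1}-\vect{k}_{t_2},\qquad \vect{v}_t=\vect{0}.
\]
Define $\vect{u}_t$ and $\vect{o}_t$ by Eq.~\ref{eqn:model}. Then $\vect{u}_j=\vect{o}_n(\vect{k}_j)=\vect{v}_j$ for $j\le n$, and for every $t>n$:
\begin{itemize}
\item $\vect{o}_t(\vect{k}_{t_1})=\vect{o}_{t-1}(\vect{k}_{t_2})$;
\item $\vect{o}_t(\vect{k}_{t_2})=\vect{o}_{t-1}(\vect{k}_{t_1})$;
\item $\vect{o}_t(\vect{k}_j)=\vect{o}_{t-1}(\vect{k}_j)$ for every other $j\le n$.
\end{itemize}
In words, the query $\vect{k}_j$ always returns the current content of slot $j$.
\end{theorem}
\end{tcolorbox}

\subsection{Proof of Theorem~\ref{th:exchange}}
\label{sec:proof}
\textbf{Step 1: The kernel is an inner product.}
Put $\vect{c}_t=\vect{e}_t\in\mathbb{R}^n$ for $t\le n$ and $\vect{c}_t=\vect{e}_{t_1}-\vect{e}_{t_2}$ for $t>n$. Then $\vect{k}_t=\vect{K}\vect{c}_t$, where $\vect{K}=[\vect{k}_1,\dots,\vect{k}_n]$. By Assumption~1, all entries of $\vect{K}^\top\vect{K}-\vect{I}$ lie in $[-\epsilon,\epsilon]$, so for all $s,t$,
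\begin{align}
|\vect{k}_s^\top\vect{k}_t-\vect{c}_s^\top\vect{c}_t|
=|\vect{c}_s^\top(\vect{K}^\top\vect{K}-\vect{I})\vect{c}_t|
\le\epsilon\,\|\vect{c}_s\|_1\|\vect{c}_t\|_1\le4\epsilon.
\label{eqn:coherence}
\end{align}
By Cauchy--Schwarz, the integer $\vect{c}_s^\top\vect{c}_t$ lies in $[-2,2]$ and can equal $-2$ only if $\vect{c}_s=-\vect{c}_t$. That is impossible, since the last nonzero entry of each code is $+1$. Assumption~2 therefore gives $f(\vect{k}_s^\top\vect{k}_t)=\vect{c}_s^\top\vect{c}_t$.

\medskip\noindent
\textbf{Step 2: The update is a transposition.}
Let $\vect{S}_t=\sum_{i\le t}\vect{u}_i\vect{c}_i^\top$, with $\vect{S}_0=\vect{0}$. By Step~1, Eq.~\ref{eqn:model} reads
\begin{align}
\vect{u}_t=\vect{v}_t-\vect{S}_{t-1}\vect{c}_t,
\qquad
\vect{o}_t(\vect{k}_j)=\vect{S}_t\vect{e}_j\quad(j\le n).
\label{eqn:linear}
\end{align}
For $t\le n$, the code $\vect{c}_t$ is orthogonal to all earlier codes, so $\vect{u}_t=\vect{v}_t$ and $\vect{S}_n=[\vect{v}_1,\dots,\vect{v}_n]$. For $t>n$ we have $\vect{v}_t=\vect{0}$, so
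\[
\vect{S}_t=\vect{S}_{t-1}+\vect{u}_t\vect{c}_t^\top=\vect{S}_{t-1}(\vect{I}-\vect{c}_t\vect{c}_t^\top).
\]
The matrix $\vect{I}-\vect{c}_t\vect{c}_t^\top$ sends $\vect{e}_{t_1}$ to $\vect{e}_{t_1}-\vect{c}_t=\vect{e}_{t_2}$, sends $\vect{e}_{t_2}$ to $\vect{e}_{t_2}+\vect{c}_t=\vect{e}_{t_1}$, and fixes every other $\vect{e}_j$. By Eq.~\ref{eqn:linear}, these are the three claims. \qed

\subsection{Re-examining the Assumptions}
\label{sec:assumptions}
\emph{How large must $d$ be for Assumption~1?} We recall the standard random construction. Let $n\ge2$ and $\epsilon>0$, and draw the keys independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $i\ne j$, the product $\vect{k}_i^\top\vect{k}_j$ is the mean of $d$ independent uniform signs. Hoeffding's inequality~\cite{hoeffding} says that such a mean exceeds $\epsilon$ in absolute value with probability at most $2e^{-d\epsilon^2/2}$. The probability that some pair fails is thus at most $n(n-1)e^{-d\epsilon^2/2}$, which is less than $1$ when
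\begin{align}
d\ge4\epsilon^{-2}\ln n.
\label{eqn:dimension}
\end{align}
Taking $\epsilon=\frac19$ shows that $d=\mathcal{O}(\log n)$ suffices.

\emph{Which functions satisfy Assumption~2?} Rounding to the nearest integer does, because $4\epsilon<\frac12$. The proof places no condition on $f$ outside the four intervals.\footnote{In~\cite{zhong} these intervals are written $U(m,4\epsilon)$. We read them as closed, as the proof there also requires: the error $4\epsilon$ in Eq.~\ref{eqn:coherence} can be attained by two disjoint swaps.}

\subsection{Compression Capability}
\label{sec:compression}
The cache compression of~\cite{zhong} follows from Eq.~\ref{eqn:linear}, which shows that the past affects later outputs only through $\vect{S}_t$. Restarting from the $n$ pairs $(\vect{k}_j,\vect{o}_t(\vect{k}_j))$ reproduces this matrix. If we restart after every $n$ swaps, the cache never holds more than $2n$ pairs. For $d,d_v=\mathcal{O}(\log n)$, that is $\mathcal{O}(n\log n)$ numbers, however long the sequence is.

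Keys can be compressed in other tasks as well. Fix $r\ge1$, let $f$ be rounding, and choose $\vect{K}$ as in Appendix~\ref{sec:assumptions} with $\epsilon=1/(9r^2)$. By Eq.~\ref{eqn:dimension}, $d=\mathcal{O}(r^4\log n)$ suffices. For $\vect{a},\vect{b}\in\mathbb{Z}^n$ of $\ell_1$ norm at most $r$, the first inequality in Eq.~\ref{eqn:coherence} bounds the error by $\epsilon r^2<\frac12$, so
\[
f\bigl((\vect{K}\vect{a})^\top\vect{K}\vect{b}\bigr)=\vect{a}^\top\vect{b}.
\]
Now take any sequence of such integer codes $\vect{c}_t$, the keys $\vect{K}\vect{c}_t$, and arbitrary values. Substituting into Eq.~\ref{eqn:model} gives $\vect{u}_t=\vect{v}_t-\vect{S}_{t-1}\vect{c}_t$ as before. Hence Eq.~\ref{eqn:deltanet} holds, and $\vect{o}_t(\vect{K}\vect{a})=\vect{S}_t\vect{a}$ exactly.

\subsection{Model Expressivity}
Barrington~\cite{barrington} proved that, for any fixed finite nonsolvable group, deciding whether a product of group elements is the identity is $NC^1$-complete under $AC^0$ reductions. Take the group $A_5$. Each of its elements is a product of zero, two or four transpositions, and so of exactly four after padding with repeated pairs. A word over $A_5$ can therefore be rewritten letter by letter as a sequence of swaps $\tau_1,\dots,\tau_m$.

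Apply Theorem~\ref{th:exchange} with $n=5$ and scalar values $v_j=j$. The final answer to the query $\vect{k}_j$ is $(\tau_1\circ\dots\circ\tau_m)(j)$, so the product is the identity exactly when the five queries return $1,\dots,5$ in order. Thus one DeltaFormer layer with five query heads solves an $NC^1$-complete problem. This problem lies outside $TC^0$ provided that $TC^0\ne NC^1$.

\end{document}
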